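# Null-Space Shifts in Compressive Sensing: Limits of Spectrum-Based Replica Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica ansatz for regularized least-square reconstruction sees the sampling matrix only through its limiting spectrum. We show that this information can be insufficient, because a non-convex scheme may add to its estimate a null vector unrelated to the source. For Haar projectors and for randomly signed and subsampled Walsh–Hadamard matrices, we characterize this shift by a scalar minimization in two regimes: compression rate tending to one at any noise level, and any compression rate with a finite integer alphabet, a vanishing tuning factor and a noise variance of at most the same order. In the first regime, among real-valued lower semicontinuous penalties that approach their supremum at infinity, the two ensembles agree for all sources and parameters exactly when the penalty is convex. For the zero-norm, a ternary source and suitable tuning, deleting one row of a Haar matrix changes the asymptotic distortion. In the second regime, zero-norm reconstruction of a symmetric ternary source over $\{0,\pm1,\pm2\}$ always succeeds with Haar projectors. With Walsh–Hadamard matrices, its mean square error jumps from $0$ to $1$ as the fraction of nonzero entries passes $2/3$.

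## I. Introduction

A source $\boldsymbol x\in\mathbb R^n$ is observed through
$$\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol z,\tag{1}$$
where $\mathbf A$ is $k\times n$ and $\boldsymbol z\sim\mathcal N(\boldsymbol 0,\lambda_0\mathbf I)$. Given a penalty $u$ and a tuning factor $\lambda>0$, it is estimated by
$$\hat{\boldsymbol x}\in\arg\min_{\boldsymbol v}\Big[\frac1{2\lambda}\|\boldsymbol y-\mathbf A\boldsymbol v\|^2+u(\boldsymbol v)\Big],\qquad u(\boldsymbol v)=\sum_iu(v_i).\tag{2}$$
Performance is measured by $\mathsf D_n=n^{-1}\sum_i\mathsf d(x_i;\hat x_i)$ for a distortion function $\mathsf d$. The squared error gives the mean square error (MSE).

Bereyhi, Müller and Schulz-Baldes [1], [2] derived a replica formula for $\lim\mathsf E\,\mathsf D_n$ with general source, penalty and distortion. They assume that $\mathbf A^{\mathsf T}\mathbf A$ has Haar eigenvectors and that its eigenvalue distribution converges to some $\mathrm F_{\mathbf J}$. For every structure of the replica correlation matrix, and hence every number of symmetry breaking steps, the formula involves $\mathbf A$ only through $\mathrm F_{\mathbf J}$.

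One of their two examples is a matrix with orthogonal rows. In practice such matrices come from fast transforms, so the natural improvement of [1] would be to cover these as well. This paper examines how far that is possible.

### Replica Predictions and Universality

Replica symmetric predictions for row-orthogonal matrices were derived in [3]. For convex penalties and rotationally invariant matrices, they were proved under regularity conditions in [4]. Dudeja, Sen and Lu [5] showed that, for strongly convex penalties, all matrices with a given spectrum and generic singular vectors perform alike. Their class includes signed subsampled Hadamard transforms, and theirs is the closest earlier result. Experiments suggest similar universality for Bayesian reconstruction [6]. For non-convex penalties and Gaussian matrices, the replica symmetric formula was proved under a stability condition in [7].

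Two earlier observations anticipate our obstruction. Marinari, Parisi and Ritort [8] found a spin model with deterministic orthogonal couplings whose special ground states are missed by its Haar counterpart. Guionnet and Maïda [9] showed that spherical integrals depend on extreme eigenvalues outside a certain range. Accordingly, the recent solution of the orthogonally invariant Ising model [10] excludes outliers. These works do not treat the distortion of (2).

### Contributions and Organization

Section II fixes the model. Section III develops the tools, including a bound on the number of integer vectors near a Walsh–Hadamard null space. Section IV derives the distortion at compression rate one (Proposition 1), and at every larger rate for finite integer alphabets with small noise and tuning factor (Proposition 2). Corollary 1 shows that, within our class of real-valued penalties, no non-convex penalty has the universality proved in [5] for strongly convex ones. Section V treats the zero-norm and gives a counterexample to the conclusion of [1, Prop. 1] within its own matrix ensemble. The proofs do not use replicas.

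We do not obtain a general formula when both a compression rate above one and the noise level are fixed. Our counterexamples also do not contradict the curves computed in [1] for the sparse Gaussian source.

### Notation

Throughout, $\sigma=\sqrt{\lambda_0}$. The scalars $x\sim\mathrm p_x$, $g\sim\mathcal N(0,1)$ and the uniform sign $S$ are independent. "With high probability" (w.h.p.) refers to $n\to\infty$. Shannon entropy in nats is denoted by $\mathrm{Ent}$. The determinant of a lattice is its covolume in its own span.

## II. Problem Formulation

We make the following assumptions.

(a) The entries of $\boldsymbol x$ are i.i.d. with law $\mathrm p_x$ and finite variance, and $\lambda_0>0$. The objects $\boldsymbol x$, $\mathbf A$, $\boldsymbol z$ are independent.

(b) The rows of $\mathbf A$ are orthonormal, and $k/n\to\alpha=1/\mathsf r\in(0,1]$, where $\mathsf r$ is the compression rate. The normalization in [1] amounts to rescaling $\lambda$ and $\lambda_0$.

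(c) The penalty $u:\mathbb R\to[0,\infty]$ is lower semicontinuous and nonconstant, and $u(v)\to\sup u$ as $|v|\to\infty$. The alphabet is $\mathbb X=\{u<\infty\}$.

(d) The estimate $\hat{\boldsymbol x}$ is any measurable choice in (2). If the infimum is not attained, it is any point whose cost is within $1$ of it.

Assumption (c) covers the zero-norm, all $\ell_p$ penalties and all finite alphabets. We compare three ensembles.

- **(O)** $k=n$, and $\mathbf A$ is a Haar orthogonal matrix.
- **(P)** $k<n$, and $\mathbf A$ consists of $k$ rows of a Haar orthogonal matrix. This is the Haar projector.
- **(W)** $k<n=2^m$, and $\mathbf A=\mathbf H_\Omega\mathbf S$. Here $\mathbf H_\Omega$ consists of a uniformly random set $\Omega$ of $k$ rows of the orthonormal Walsh–Hadamard matrix, and $\mathbf S$ is diagonal with independent uniform signs $S_i$.

The spectra of (P) and (W) coincide for every $n$. When $\mathsf r=1$, all three ensembles have the same $\mathrm F_{\mathbf J}$.

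## III. Null-Space Approach

By invariance of the Haar measure, we may write $\mathbf A=\mathbf A_0\mathbf S$ in every ensemble, with $\mathbf S$ independent of $\mathbf A_0$. We may also write $\boldsymbol z=\sigma\mathbf A\boldsymbol g$ with an independent $\boldsymbol g\sim\mathcal N(\boldsymbol 0,\mathbf I_n)$. With $N=\ker\mathbf A_0$,
$$\|\boldsymbol y-\mathbf A\boldsymbol v\|^2=\min_{\boldsymbol w\in N}\|\boldsymbol x+\sigma\boldsymbol g+\mathbf S\boldsymbol w-\boldsymbol v\|^2.\tag{3}$$
The scheme can therefore shift its input along the null space at no cost. Moreover, comparing a minimizer of (2) with $\boldsymbol v=\boldsymbol x$ gives
$$\|\mathbf A(\hat{\boldsymbol x}-\boldsymbol x)\|^2\le4\|\boldsymbol z\|^2+4\lambda u(\boldsymbol x).\tag{4}$$

The first lemma says that a shift chosen from few candidates cannot adapt to the source.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. and $|\psi|\le1$. Let $\mathcal W$ be a set of at most $\mathrm e^{\delta n}$ vectors, independent of the $\xi_i$. With probability at least $1-2\mathrm e^{-\delta n}$,*
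$$\Big|\frac1n\sum_i\big[\psi(\xi_i,w_i)-\mathsf E_\xi\psi(\xi,w_i)\big]\Big|\le2\sqrt\delta\quad\text{for all }\boldsymbol w\in\mathcal W.$$

*Proof.* By Hoeffding's inequality, each $\boldsymbol w$ fails with probability at most $2\mathrm e^{-2\delta n}$. Take a union bound. ∎

For Haar projectors, a standard argument rules out structured null vectors.

**Lemma 2.** *Fix $\beta<\alpha$ and $K>0$. There is $c>0$ with the following property. Under (P), given at most $\mathrm e^{Kn}$ subspaces of dimension at most $\beta n$, independent of $\mathbf A$, w.h.p. $\|\mathbf A\boldsymbol e\|\ge c\|\boldsymbol e\|$ on all of them.*

*Proof.* For a fixed unit vector, $\Pr(\|\mathbf A\boldsymbol e\|\le2c)\le(4\mathrm ec^2n/k)^{k/2}$ by [11, Lemma 2.2]. The unit sphere of each subspace has a $c$-net of at most $(3/c)^{\beta n}$ points. Since $\beta<\alpha$, the union bound over all net points tends to zero when $c$ is small. The claim follows from $\|\mathbf A\|=1$. ∎

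Lemma 2 fails for (W), since each deleted row gives a null vector with entries $\pm1$. Its replacement is a counting bound.

**Lemma 3.** *Fix $\alpha\in(0,1)$, an integer $L\ge1$ and $\delta>0$. There is $\gamma>0$ such that w.h.p. the set*
$$\mathcal E=\{\boldsymbol e\in\{-L,\dots,L\}^n:\|\mathbf H_\Omega\boldsymbol e\|^2\le\gamma n\}$$
*has at most $\mathrm e^{\delta n}$ elements.*

Two related results are known. Suitably designed Hadamard rows preserve almost all the entropy of a discrete source [12], and a finitely valued stationary process with a spectral gap is periodic [13]. Like [12], we use entropy growth for sums of integer variables. The link between Reed–Muller codes and lattices is classical [14]. We need four published facts.

- **(F1)** Consider binary Reed–Muller codes of growing length with rate tending to $R\in(0,1)$. Erase positions independently with probability $p<1-R$. Then w.h.p. no nonzero codeword is supported on the erased set [15].
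- **(F2)** A lattice is *stable* if its determinant is one and all its sublattices have determinant at least one. Every lattice $\Lambda$ has a canonical chain of primitive sublattices $0=\Lambda_0\subset\dots\subset\Lambda_\ell=\Lambda$, preserved by its isometries. The projection of $\Lambda_i$ orthogonal to $\Lambda_{i-1}$ is $c_i$ times a stable lattice, with $c_1<\dots<c_\ell$ [16, Sec. 2].
- **(F3)** A stable lattice of rank $d$ has covering radius at most $C_0\sqrt d$, with $C_0$ absolute. This is proved in [16, Sec. 6] from the slicing conjecture, which is now a theorem [17].
- **(F4)** If independent integer variables have largest atoms $1-\pi_l$, then every atom of their sum is at most $C_2(\sum_l\pi_l)^{-1/2}$, with $C_2$ absolute. This is the Kolmogorov–Rogozin inequality [18].

*Proof of Lemma 3.*

*Step 1: determinants.* Index the rows by $t\in\{0,1\}^m$, so that $\boldsymbol h_t(b)=n^{-1/2}(-1)^{t\cdot b}$ for $b\in\{0,1\}^m$. For a set $\Gamma$ of rows, put $\mathcal L_\Gamma=\mathbb Z^n\cap\mathrm{span}\{\boldsymbol h_t:t\in\Gamma\}$. Its dual lattice is the projection of $\mathbb Z^n$ onto this span. Hence
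$$\det\mathcal L_\Gamma=\frac{n^{|\Gamma|/2}}{[\mathbb Z^\Gamma:\mathcal M_\Gamma]},\qquad\mathcal M_\Gamma=\sqrt n\,\mathbf H_\Gamma\mathbb Z^n.$$
The index is a power of two, because $\mathcal M_\Gamma\supset n\mathbb Z^\Gamma$. For each $I\subset\{1,\dots,m\}$, the lattice $\mathcal M_\Gamma$ contains the function
$$t\mapsto\prod_{i\in I}\big(1-(-1)^{t_i}\big)=2^{|I|}\prod_{i\in I}t_i.$$

Let $\rho_j(\Gamma)$ be the $\mathbb F_2$-dimension of the polynomials of degree at most $j$ restricted to $\Gamma$. Choose a monomial basis of $\mathbb F_2^\Gamma$ greedily by degree. Its degrees sum to $Q=\sum_{j=0}^{m-1}(|\Gamma|-\rho_j(\Gamma))$. The corresponding elements of $\mathcal M_\Gamma$ have determinant $2^Q$ times an odd number, so the index is at most $2^Q$.

Let $R_j=2^{-m}\sum_{i\le j}\binom mi$ be the rate of the Reed–Muller code of order $j$. Since $\sum_{j<m}(1-R_j)=m/2$, we obtain
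$$\log_2\det\mathcal L_\Gamma\ge\sum_{j=0}^{m-1}\big(\rho_j(\Gamma)-R_j|\Gamma|\big).\tag{5}$$
Each term is nonnegative. Indeed, polynomials of degree at most $j$ take arbitrary values on any Hamming ball of radius $j$, and by averaging some such ball contains at least $R_j|\Gamma|$ points of $\Gamma$.

Let $j_0$ be the least $j$ with $R_j\ge1-3\alpha/4$. The increments of $R_j$ are $O(m^{-1/2})$, so the dual of the code of order $j_0$ is a Reed–Muller code with rate tending to $3\alpha/4$. The set $\Omega^c$ can be coupled to lie, w.h.p., inside an erasure set with $p=1-7\alpha/8$. By (F1), it supports no nonzero dual codeword. Thus, w.h.p., $\rho_j(\Gamma)\ge|\Gamma\setminus\Omega|$ for all $\Gamma$ and all $j\ge j_0$.

The number $\kappa$ of indices $j\ge j_0$ with $R_j\le1-\alpha/2$ tends to infinity. So (5) gives, w.h.p. and simultaneously for all $\Gamma$,
$$\log_2\det\mathcal L_\Gamma\ge\kappa\max\Big\{0,\ \frac\alpha2|\Gamma|-|\Gamma\cap\Omega|\Big\}.\tag{6}$$
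From now on, fix an $\Omega$ satisfying (6).

*Step 2: an entropy bound.* Fix a constant $B\ge1$. Let $\mathbf T$ multiply $\boldsymbol h_t$ by $B^{1-\alpha/2}$ for $t\in\Omega$, and by $B^{-\alpha/2}$ otherwise. Once $2^\kappa\ge B$, (6) gives $\det(\mathbf T\mathcal L_\Gamma)\ge1$ for all $\Gamma$.

Apply (F2) to $\Lambda=\mathbf T\mathbb Z^n$. The coordinate translations $b\mapsto b\oplus b'$ commute with $\mathbf T$, so they are isometries of $\Lambda$. They act on the $\boldsymbol h_t$ by distinct characters, so each invariant subspace is spanned by some of the $\boldsymbol h_t$. Therefore $\Lambda_1=\mathbf T\mathcal L_\Gamma$ for some $\Gamma$, and all $c_i\ge c_1\ge1$.

Let $\mathcal V$ be the orthogonal product of the Voronoi cells of the stable lattices in (F2). It is symmetric and has volume one. By (F3), it lies in the ball of radius $C_0\sqrt n$. Its translates by $\Lambda$ have disjoint interiors: a vector of $\Lambda_i\setminus\Lambda_{i-1}$ separates them in the $i$th factor, because $c_i\ge1$.

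Let $\boldsymbol q\in\mathbb Z^n$ be a random vector with finite range. Adding an independent uniform point of $\mathcal V$ to $\mathbf T\boldsymbol q$ gives a vector with differential entropy $\mathrm{Ent}(\boldsymbol q)$. The Gaussian maximum-entropy bound yields
$$\mathrm{Ent}(\boldsymbol q)\le\frac n2\log\Big[2\pi\mathrm e\Big(C_0^2+\frac1n\mathsf E\|\mathbf T\boldsymbol q\|^2\Big)\Big].\tag{7}$$

*Step 3: sums of copies.* Let $\boldsymbol q$ be the sum of $M$ independent copies of a uniform element $\boldsymbol e$ of $\mathcal E$. Set $B=(ML^2)^{1/\alpha}$ and $\gamma=1/(MB^2)$. Since $\mathcal E$ is symmetric, $\boldsymbol e$ has mean zero, and
$$\mathsf E\|\mathbf T\boldsymbol q\|^2\le M(B^{-\alpha}L^2+B^2\gamma)n=2n.$$
By (7), $\mathrm{Ent}(\boldsymbol q)\le C_1n$ with $C_1$ absolute.

Suppose $|\mathcal E|>\mathrm e^{\delta n}$. By the chain rule, at least $\delta'n$ indices satisfy $\mathrm{Ent}(e_i\mid e_{<i})\ge\delta/2$, where $\delta'=\delta/(2\log(2L+1))$. For such an index, Fano's inequality shows that $\pi=1-\max_a\Pr(e_i=a\mid e_{<i})$ has mean at least some $p_0=p_0(\delta,L)>0$.

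If $M\ge8/p_0$, Chebyshev's inequality shows that the $M$ copies of $\pi$ sum to at least $Mp_0/2$ with probability at least $1/2$. Given the first $i-1$ coordinates of all the copies, the summands of $q_i$ are independent. Conditioning reduces entropy, so (F4) gives
$$\mathrm{Ent}(q_i\mid q_{<i})\ge\tfrac12\log\big(\sqrt{Mp_0/2}\,/\,C_2\big).$$
Summing over these indices contradicts $\mathrm{Ent}(\boldsymbol q)\le C_1n$ when $M$ is large in terms of $\delta$ and $L$. This choice of $M$ fixes $B$ and $\gamma$ independently of $n$. ∎

## IV. Main Results

**Definition.** The Moreau envelope of the penalty is
$$f(y)=\min_v\Big[\frac{(y-v)^2}{2\lambda}+u(v)\Big].$$
The function $f(y)-y^2/(2\lambda)$ is concave. Outside a countable set, the minimizer $\eta(y)$ is therefore unique and $f'(y)=(y-\eta(y))/\lambda$.

The *shift variable* $\zeta$ is $0$ for (O), standard Gaussian for (P), and a uniform sign for (W). It is independent of $x$ and $g$. For $a\ge0$, set
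$$F(a)=\mathsf Ef(x+\sigma g+a\zeta),\qquad\Delta(a)=\mathsf E\,\mathsf d\big(x;\eta(x+\sigma g+a\zeta)\big).$$
Let $\mathcal A=\arg\min F$, with $\mathcal A=\{0\}$ for (O). Subscripts indicate the ensemble when needed.

The function $f$ is continuous, grows at most quadratically, and tends to $\sup u$ at infinity. It never exceeds $\sup u$ and is smaller on an open set. Hence, for (P) and (W), $F$ is continuous, is strictly below $\sup u$, and tends to $\sup u$. In particular, $\mathcal A$ is nonempty and compact. Note also that
$$F_{\mathrm P}(a)=\mathsf E\,F_{\mathrm W}(a|g|).\tag{8}$$

### A. Compression Rate One

**Proposition 1.** *Let $k/n\to1$, and let $\mathsf d$ be bounded and continuous. In each ensemble, for every $\varepsilon>0$, w.h.p.*
$$\min_{\mathcal A}\Delta-\varepsilon\le\mathsf D_n\le\max_{\mathcal A}\Delta+\varepsilon.\tag{9}$$
*In particular, $\mathsf D_n\to\Delta(a)$ in probability when $\mathcal A=\{a\}$.*

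*Proof.* It suffices to show that every subsequence has a further subsequence along which, almost surely, all limit points of $\mathsf D_n$ lie in $[\min_{\mathcal A}\Delta,\max_{\mathcal A}\Delta]$.

Put $Y_i=x_i+\sigma g_i$ and $\Phi_n(\boldsymbol w)=n^{-1}\sum_if(Y_i+S_iw_i)$. Let $\hat{\boldsymbol w}\in N$ attain (3) at $\boldsymbol v=\hat{\boldsymbol x}$. Then
$$\Phi_n(\hat{\boldsymbol w})\le\frac1n\sum_i\Big[\frac{(Y_i+S_i\hat w_i-\hat x_i)^2}{2\lambda}+u(\hat x_i)\Big]\le\inf_N\Phi_n+\frac1n.\tag{10}$$
Under (W), $N$ contains a vector with entries $\pm1$. Under (P), we realize $N$ as the range of a standard Gaussian $n\times(n-k)$ matrix $\mathbf G$, so it contains a standard Gaussian vector. Multiply this vector by an element of $\mathcal A$, or take $\boldsymbol 0$ under (O). By the law of large numbers, the right side of (10) is at most $\min F+o(1)$ in probability. Passing to a subsequence makes this almost sure.

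*Step 1: the shift is independent of the input.* Let $\xi_i=(x_i,g_i,S_i)$. Since $\dim N=o(n)$, for fixed $c$ the hyperplanes $w_i=c$ produce only $\mathrm e^{o(n)}$ patterns $(\mathbf 1\{w_i>c\})_i$ on $N$. Apply Lemma 1 and the Borel–Cantelli lemma to the tests $\varphi(\xi)\mathbf 1\{w>c\}$. Here $c$ is rational, and $\varphi$ ranges over a countable determining family of bounded continuous functions.

Continuous functions on $[-\infty,\infty]$ are uniform limits of step functions with rational jumps. So, almost surely, every weak limit point of the empirical law of $(\xi_i,\hat w_i)$ is the law of $(x,g,S,W)$ for some $W\in[-\infty,\infty]$ independent of $(x,g,S)$. Fix such a limit point.

*Step 2: its law.* Set $F_{\mathrm W}(\infty)=\sup u$. Since $f\ge0$, the portmanteau theorem and (10) give
$$\mathsf E\,F_{\mathrm W}(|W|)\le\min F.\tag{11}$$
Under (W), this forces $|W|\in\mathcal A$ almost surely. Under (O), $W=0$.

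Under (P), consider the Wasserstein-1 distance between $\mathcal N(0,1)$ and the empirical law of a vector. It is an $n^{-1/2}$-Lipschitz function of the vector. For a fixed unit vector $\boldsymbol\theta$, its mean at $\mathbf G\boldsymbol\theta$ tends to zero. By Gaussian concentration, it exceeds $\varepsilon$ with probability at most $\mathrm e^{-n\varepsilon^2/8}$ for large $n$.

The unit sphere of $\mathbb R^{n-k}$ has an $\varepsilon$-net of size $\mathrm e^{o(n)}$, and $\|\mathbf G\|\le2\sqrt n$ outside an exponentially small event. The distance therefore tends to zero uniformly in $\boldsymbol\theta$, almost surely. Thus $W\sim\mathcal N(0,a^2)$ for some $a\in[0,\infty]$, where $a=\infty$ means $|W|=\infty$. By (8) and (11), $a\in\mathcal A$.

In each case, equality holds in (11), and $SW$ is distributed as $a\zeta$ for a possibly random $a\in\mathcal A$ independent of $\zeta$.

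*Step 3: the estimate.* The quadratic term in (10) is bounded, so the empirical laws remain tight when $\hat x_i$ is appended. Call its limit $\hat x$, and put $V=x+\sigma g+SW$. Lower semicontinuity and (10) give
$$\mathsf E\Big[\frac{(V-\hat x)^2}{2\lambda}+u(\hat x)\Big]\le\min F=\mathsf Ef(V).$$
Since $V$ has a density, $\hat x=\eta(V)$ almost surely. Each limit point of $\mathsf D_n$ is thus an average of $\Delta$ over $\mathcal A$. ∎

**Remark 1.** Given $\varepsilon>0$, there is $\mathsf r_0>1$ such that for $1<\mathsf r<\mathsf r_0$, all limit points of $\mathsf E\,\mathsf D_n$ obey (9). Otherwise, a diagonal sequence with $k/n\to1$ would contradict Proposition 1. A gap between (P) and (W) at $\mathsf r=1$ therefore persists on an interval of compression rates.

**Corollary 1.** *Let $\mathsf r=1$, and let $u$ be real-valued and satisfy (c).*

1. *If $u$ is convex, the three ensembles have the same limiting distortion for all $\mathrm p_x$, $\lambda$, $\lambda_0$ and all bounded continuous $\mathsf d$.*
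2. *If $u$ is not convex, there are $\lambda,\lambda_0>0$ such that any two of the ensembles have disjoint intervals $[\min_{\mathcal A}\Delta,\max_{\mathcal A}\Delta]$ for some constant source and some bounded continuous $\mathsf d$.*

*Proof.* Put $f_\sigma(c)=\mathsf Ef(c+\sigma g)$. If $u$ is convex, then $f$ is convex and not affine, so $f_\sigma$ is strictly convex. Jensen's inequality gives $\mathcal A=\{0\}$.

Suppose $u$ is not convex. We have $f\to u$ pointwise as $\lambda\downarrow0$, and $f_\sigma\to f$ as $\sigma\downarrow0$. So we can choose $\lambda$, $\sigma$ and $c_1$ with $f_\sigma''(c_1)<0$. For the source $x\equiv c$, write $\mu(c)=\min F$.

At $c_1$, expanding $F_{\mathrm P}$ around $a=0$ gives $\mu_{\mathrm P}<\mu_{\mathrm O}$. The minimizers of $F_{\mathrm P}$ are then positive. Since $F_{\mathrm W}$ is continuous and nonconstant, (8) gives $\mu_{\mathrm W}<\mu_{\mathrm P}$. At a minimizer of $f_\sigma$, however, all three values coincide. The difference of any two of these functions is therefore nonconstant.

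Each $\mu(c)-c^2/(2\lambda)$ is concave, so each $\mu$ is locally Lipschitz. Any two of them thus have different derivatives at some $c$ where both are differentiable. For every $a\in\mathcal A$, the function $c\mapsto F(a)$ touches $\mu$ from above there. Hence
$$\lambda\mu'(c)=c-\mathsf E\,\eta(c+\sigma g+a\zeta).$$
So $\mathsf d(x;v)=v$ separates the two ensembles. Since $\eta$ grows at most linearly and $\mathcal A$ is compact, truncating $\mathsf d$ at a high level preserves the separation. ∎

### B. Arbitrary Compression Rates

Let $\mathbb X\subset\mathbb Z$ be finite and contain the support of $\mathrm p_x$. For integers $a\ge0$, define
$$U(a)=\mathsf E\,u(x+aS),\qquad\mathcal B=\arg\min U.$$
The value $U(a)$ is infinite when the shift can leave the alphabet.

**Proposition 2.** *Fix $\mathsf r>1$, a distortion $\mathsf d$ on $\mathbb X^2$, and $K,\varepsilon>0$. There is $\lambda_*>0$ such that, for all $\lambda<\lambda_*$ and $\lambda_0\le K\lambda$, the following hold w.h.p. Under (P), $|\mathsf D_n-\mathsf E\,\mathsf d(x;x)|\le\varepsilon$. Under (W),*
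$$\min_{a\in\mathcal B}\mathsf E\,\mathsf d(x;x+aS)-\varepsilon\le\mathsf D_n\le\max_{a\in\mathcal B}\mathsf E\,\mathsf d(x;x+aS)+\varepsilon.$$

*Proof.* Let the integer $L\ge1$ bound the diameter of $\mathbb X$. By (4), $\|\mathbf A(\hat{\boldsymbol x}-\boldsymbol x)\|^2=O(\lambda n)$ w.h.p. Here and below, implicit constants do not depend on $n$, $\lambda$, $\lambda_0$ or $\delta$.

Under (P), apply Lemma 2 to the lines through $\{-L,\dots,L\}^n$. This gives $\|\hat{\boldsymbol x}-\boldsymbol x\|^2=O(\lambda n)$. Only $O(\lambda n)$ entries are therefore wrong, which proves the first claim.

Under (W), fix a small $\delta>0$ and take $\gamma$ and $\mathcal E$ from Lemma 3. For small $\lambda$, the vector $\hat{\boldsymbol e}=\mathbf S(\hat{\boldsymbol x}-\boldsymbol x)$ lies in $\mathcal E$ w.h.p. The set $\mathcal E$ depends only on $\Omega$. A Gaussian union bound therefore gives, w.h.p. for all $\boldsymbol e\in\mathcal E$,
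$$\langle\boldsymbol z,\mathbf H_\Omega\boldsymbol e\rangle\le2\sqrt{\delta n\lambda_0}\,\|\mathbf H_\Omega\boldsymbol e\|.$$
It follows that $\|\boldsymbol y-\mathbf A\hat{\boldsymbol x}\|^2\ge\|\boldsymbol z\|^2-4\delta n\lambda_0$.

Take $a\in\mathcal B$ and $t\notin\Omega$. The competitor $\boldsymbol x+a\sqrt n\,\mathbf S\boldsymbol h_t$ lies in $\mathbb X^n$, has residual $\boldsymbol z$, and has penalty $n(\min U+o(1))$. Hence
$$u(\hat{\boldsymbol x})/n\le\min U+2K\delta+o(1).\tag{12}$$

Let $\nu$ be the empirical law of the $|\hat e_i|$. We apply Lemma 1 three times, with $\xi=(x,S)$ and $\mathcal W=\mathcal E$.

First, the test $\mathbf 1\{x+Se\notin\mathbb X\}$ has empirical mean zero at $\hat{\boldsymbol e}$. Its expectation is bounded away from zero whenever $U(|e|)=\infty$. Thus $\nu(U=\infty)=O(\sqrt\delta)$.

Second, use the test $u(x+Se)$, set to zero outside the alphabet. Together with (12), it gives
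$$\sum_{a:\,U(a)<\infty}\nu(a)U(a)\le\min U+O(\sqrt\delta).$$
As $a$ takes finitely many values, $\nu(\mathcal B)=1-O(\sqrt\delta)$.

Third, the test $\mathsf d(x;x+Se)$, extended in the same way, gives
$$\mathsf D_n=\sum_{a\in\mathcal B}\nu(a)\,\mathsf E\,\mathsf d(x;x+aS)+O(\sqrt\delta).$$
Choosing $\delta$ and then $\lambda_*$ small completes the proof. ∎

When $\mathcal B=\{a\}$, the limiting MSE in this regime is $a^2$ under (W) and zero under (P), whatever the compression rate. If the source uses every symbol of $\mathbb X$, then $\mathcal B=\{0\}$ and the ensembles agree.

## V. Zero-Norm Reconstruction Schemes

We now take $u(v)=\mathbf 1\{v\ne0\}$ on $\mathbb X$. Unless stated otherwise, the source is ternary:
$$\Pr(x=0)=1-s,\qquad\Pr(x=1)=\Pr(x=-1)=s/2,\qquad0<s<1.$$
Limits in $\lambda$ and $\lambda_0$ are taken after $n\to\infty$.

### A. Integer Alphabets

**Corollary 2.** *Let $\mathbb X$ be a finite integer alphabet containing $\{0,\pm1,\pm2\}$. Fix $\mathsf r>1$, and let $\lambda\downarrow0$ with $\lambda_0=O(\lambda)$. Under (P), the MSE tends to $0$. Under (W), it tends to $0$ if $s<2/3$ and to $1$ if $s>2/3$.*

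*Proof.* We have $U(0)=s$, $U(1)=1-s/2$, and $U(a)\ge1$ for $a\ge2$. Apply Proposition 2. ∎

### B. Real Alphabet

For $\mathbb X=\mathbb R$, we have $f(y)=\min\{y^2/(2\lambda),1\}$, and $\eta$ is hard thresholding at $\sqrt{2\lambda}$. The *clipped MSE* uses $\mathsf d(x;v)=\min\{(x-v)^2,1\}$. It is a lower bound on the MSE.

**Proposition 3.**

1. *Let $\mathsf r=1$ and $\frac12-\frac s{\pi(2-s)}<\lambda<\frac12$. As $\lambda_0\downarrow0$, the MSE under (O) tends to zero, while the clipped MSE under (P) stays bounded away from zero.*
2. *Let $\mathsf r=1$, $s\le2/3$ and $\lambda_c=\frac{1-s}{2-s}$. Fix $\lambda>\lambda_c$ sufficiently close to $\lambda_c$. As $\lambda_0\downarrow0$, the clipped MSE tends to zero under (P) and stays bounded away from zero under (W).*
3. *Let $s>2/3$, $1\le\mathsf r<1/s$ and $\lambda_0\le(\alpha-s)\lambda$. Then w.h.p. the MSE is at most $C(\mathsf r,s)\lambda$ under (P), and at least $\frac{3s}2-1-\frac{\lambda_0}{2\lambda}-o(1)$ under (W).*
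4. *Let $s>2/3$ and $\mathsf r=1$. For all sufficiently small $\lambda_0$, the asymptotic clipped MSE under (W) is at least some $c(s)>0$ for every $\lambda>0$.*

*Proof.* For parts 1 and 2, we have $\lambda<1/2$. Let $F^0$ denote $F$ with $\sigma=0$. Then $F^0(0)=s$ and $F^0(\infty)=1$. Since $f$ is Lipschitz, $F\to F^0$ uniformly as $\sigma\downarrow0$. Proposition 1 now has two consequences.

- If $0$ is the only minimizer of $F^0$, then $\max\mathcal A\to0$ and the clipped MSE tends to zero.
- If $\min F^0<s$, then $\min\mathcal A\ge a_0$ for some $a_0>0$ and all small $\sigma$. On the event $\{x=1,\ g>0,\ \zeta\ge1\}$, the error is at least $a_0$. The clipped MSE is thus bounded away from zero.

*Part 1.* Under (O), the scheme is scalar thresholding, and its MSE vanishes by dominated convergence. Under (P), bound $f$ by $1$ when $x\zeta>0$, and by $y^2/(2\lambda)$ otherwise. This gives
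$$2\lambda F^0_{\mathrm P}(a)\le s\big(\lambda+\tfrac12\big)-sa\sqrt{2/\pi}+\big(1-\tfrac s2\big)a^2.$$
The minimum of the right side is $s(\lambda+\frac12)-\frac{s^2}{\pi(2-s)}$. In the stated range, this is less than $2\lambda s$.

*Part 2.* We have
$$F^0_{\mathrm W}(a)=(1-s)f(a)+\tfrac s2f(1-a)+\tfrac s2,\qquad\min_a\big[(1-s)a^2+\tfrac s2(1-a)^2\big]=s\lambda_c.$$
Hence $\min F^0_{\mathrm W}<s$ for $\lambda>\lambda_c$.

At $\lambda=\lambda_c$, we have $F^0_{\mathrm W}\ge s$ everywhere. If $f(a)=1$ or $f(1-a)=1$, this follows from $1-s\ge s/2$. Otherwise it follows from the quadratic minimum above. By (8), $F^0_{\mathrm P}(a)>s$ for all $a>0$ at $\lambda_c$.

This persists near $\lambda_c$. There is $b>0$ such that $F^0_{\mathrm W}(a)=s+(1-s)a^2/(2\lambda)$ for $a\le b$ and all nearby $\lambda$. Thus
$$F^0_{\mathrm P}(a)-s\ge(1-s)a^2\,\mathsf E\big[g^2\mathbf 1\{a|g|\le b\}\big]-\Pr(a|g|>b).$$
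The right side is positive on a fixed interval $(0,a_1]$. On $[a_1,\infty)$, the infimum of $F^0_{\mathrm P}$ exceeds $s$ at $\lambda_c$. It does so nearby as well, since $f$ is continuous in $\lambda$ in the uniform norm.

*Part 3.* Comparison with $\boldsymbol x$ gives $\|\hat{\boldsymbol x}\|_0\le n\big(\frac{s+\alpha}2+o(1)\big)$. Fix $\beta\in(\frac{s+\alpha}2,\alpha)$. Then w.h.p. $\hat{\boldsymbol x}-\boldsymbol x$ lies in one of at most $2^n$ subspaces of dimension at most $\beta n$, each spanned by $\boldsymbol x$ and some coordinate vectors. Lemma 2 and (4) prove the bound for (P).

Under (W), compare with $\boldsymbol x+\sqrt n\,\mathbf S\boldsymbol h_t$ for some $t\notin\Omega$. This gives
$$\|\hat{\boldsymbol x}\|_0/n\le1-\frac s2+\frac{\lambda_0}{2\lambda}+o(1).$$
At least $\|\boldsymbol x\|_0-\|\hat{\boldsymbol x}\|_0$ entries have $|x_i|=1$ and $\hat x_i=0$. Each contributes one to the squared error.

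*Part 4.* Suppose instead that $\Delta(a)\to0$ along a sequence with $\sigma\to0$, arbitrary $\lambda$ and $a\in\mathcal A$. On $\{x=\zeta=1\}$, the output is either $0$ or $1+a+\sigma g$. This forces $a\to0$ and, along a subsequence, $\sqrt{2\lambda}\to\theta\in[0,1]$.

The function $\Theta(y)=1-\mathsf Ef(y+\sigma g)$ is positive, even and decreasing in $|y|$. Moreover,
$$1-F(a)=(1-s)\Theta(a)+\tfrac s2\big[\Theta(1-a)+\Theta(1+a)\big].$$
We claim that $\Theta(1-a)/\Theta(0)\to0$. If $\theta>0$, the numerator tends to $0$ and the denominator to $1$. If $\theta=0$, comparing Gaussian densities on $[-\sqrt{2\lambda},\sqrt{2\lambda}]$ bounds the ratio by
$$\exp\Big(\frac{2\sqrt{2\lambda}-(1-a)^2}{2\sigma^2}\Big)\to0.$$
Since $1-s<s/2$, we eventually have
$$1-F(a)\le(1-s+o(1))\Theta(0)<\tfrac s2\Theta(0)\le1-F(1).$$
This contradicts $a\in\mathcal A$. ∎

### C. Consequences for the Replica Ansatz

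Part 1 applies with $k=n-1$. Both matrices then have Haar eigenvectors and the same $\mathrm F_{\mathbf J}$, so both belong to the ensemble of [1]. The minimizer is also unique w.h.p. Indeed, its cost is at most $n(F(0)+o(1))<k$, so its support has fewer than $k$ entries. Distinct supports of such sizes span distinct subspaces almost surely, so they tie with probability zero.

Every ansatz in [1] assigns these two systems the same distortion, although their true distortions differ. One instance is $s=0.1$ and $\lambda=0.49$ with small $\lambda_0$. The general formula therefore needs a further hypothesis, such as the absence of spectral outliers. No spectral hypothesis can extend it to (W) in general, since (P) and (W) have identical spectra.

The sparse Gaussian source of [1] is unaffected at $\mathsf r=1$. In that case, $x+\sigma g$ has an even density that decreases strictly on $[0,\infty)$. Since $1-f$ is a mixture of indicators of centered intervals, $F_{\mathrm W}(a)>F_{\mathrm W}(0)$ for all $a>0$. By (8), $\mathcal A=\{0\}$ in every ensemble, and Proposition 1 gives the distortion of scalar hard thresholding. Our results do not decide whether (P) and (W) agree for this source at a fixed $\mathsf r>1$.
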